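# The Kernel Evaluation Cost of Proxy Causal Learning: Sharp Exponents under Two Source Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many kernel evaluations are needed to estimate a dose-response value in Proxy Causal Learning (PCL). The doubly robust estimators of Bozkurt, Zenati, Meunier, Xu and Gretton use order $t^2$ evaluations on $t$ samples, and their authors leave open how far the cost can fall. Suppose the outcome and treatment bridges satisfy source conditions of orders $\nu_h,\nu_\varphi\ge0$ with respect to the cross-covariance operator of the proxies. We prove that, up to logarithms, accuracy $\varepsilon$ costs $\varepsilon^{-\kappa}$ evaluations, where

$$\kappa=\max\Big\{2,\ \frac{4\,(2+\max(\nu_h,\nu_\varphi))}{3\,(1+\nu_h+\nu_\varphi)}\Big\}.$$

For a discrete treatment, the parametric rate is therefore attainable at near-linear cost if and only if $\max(\nu_h,\nu_\varphi)+3\min(\nu_h,\nu_\varphi)\ge1$. The upper bound holds for all bounded kernels and is attained by a one-pass, density ratio-free algorithm. The lower bound holds for the Gaussian kernel, against adaptive algorithms with any number of samples.

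## 1 Introduction and related works

Proxy causal learning recovers the effect of a treatment $A$ on an outcome $Y$ when the confounder $U$ is hidden. It uses a treatment proxy $Z$ and an outcome proxy $W$. The effect is identified by an *outcome bridge* [1] or by a *treatment bridge* [2, 3], each of which solves an ill-posed integral equation. Kernel estimators of these bridges include KPV and PMMR [4] and KAP [3].

Bozkurt et al. [5] combine them into two doubly robust estimators, DRKPV and DRPMMR, and prove uniform rates under a source condition on each bridge. Both estimators form full Gram matrices. The authors identify this cost as a key limitation, report Nyström experiments without a guarantee, and name scalability as a primary open direction.

Other analyses of PCL concern sample size. They cover root-$t$ inference for discrete treatments [6, 7, 8], inference for continuous treatments [9], and neural features [10]. Nyström approximations of the bridges continue to be used with a rank fixed by hand [11]. For ordinary regression, Nyström methods have statistical guarantees [12]. Lower bounds on kernel evaluations go back to Cesa-Bianchi, Mansour and Shamir [13], whose access model we adopt; see also [14]. These results concern prediction and clustering, and do not involve inverting an unknown operator between two feature spaces. We know of no earlier lower bound on kernel evaluations for PCL.

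We find that the cost depends on the two bridges unequally. The bias of a regularized estimator depends on the sum $\nu_h+\nu_\varphi$, but in the condition for near-linear cost the rougher bridge counts three times.

Our contributions are:

(i) an algorithm that uses $\tilde O(\varepsilon^{-2})$ samples near the dose and $\tilde O(\varepsilon^{-\kappa})$ non-adaptive evaluations;

(ii) a matching lower bound for adaptive algorithms, for every pair $(\nu_h,\nu_\varphi)$;

(iii) consequences under the hypotheses of [5], including a range of their parameters where near-linear cost suffices and a range where it is impossible.

Section (2) sets up the problem, Section (3) gives the algorithm, and Section (4) states the results. Section (5) concludes. All proofs are in the Supplementary Material (S.M.).

## 2 Problem setting and identification

We observe $t$ i.i.d. copies of $(Y,Z,W,A)$ and fix a dose $a$.

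**Definition 2.1.** The dose-response at $a$ is $\theta(a)=\mathbb E[\mathbb E[Y\mid A=a,U]]$.

**Assumption 2.2 (Proxies).** $Y\perp Z\mid U,A$ and $W\perp (Z,A)\mid U$. Given $A=a$, a square-integrable function of $U$ vanishes if its conditional mean given $Z$ vanishes, and likewise for $W$.

### 2.1 Bridge function-based identification

For $F\in\{Z,W,A\}$, let $k_F$ be a measurable kernel with separable RKHS $\mathcal H_F$ and feature map $\phi_F$.

**Assumption 2.3 (Kernels and bridges).** $|Y|\le1$ and $\|\phi_F\|\le1$. There are $h_0\in\mathcal H_W$ and $\varphi_0\in\mathcal H_Z$ with

$$\mathbb E[Y-h_0(W)\mid Z,A=a]=0,\qquad \mathbb E[\varphi_0(Z)\mid W,A=a]=\frac{p(W)}{p(W\mid a)}.$$

By [1], $\theta(a)=\mathbb E[h_0(W)]$. Write $(f\otimes g)x=\langle g,x\rangle f$ and define

$$C_a=\mathbb E[\phi_Z(Z)\otimes\phi_W(W)\mid A=a],\quad b_a=\mathbb E[Y\phi_Z(Z)\mid A=a],\quad \mu=\mathbb E[\phi_W(W)].$$

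The bridges solve

$$C_ah=b_a,\qquad C_a^*\varphi=\mu. \tag{1}$$

Every solution $h$ satisfies $\langle\mu,h\rangle=\langle\varphi_0,b_a\rangle=\theta(a)$.

### 2.2 Source conditions

**Assumption 2.4 (Source conditions).** Equations (1) have solutions $h=(C_a^*C_a)^{\nu_h/2}h'$ and $\varphi=(C_aC_a^*)^{\nu_\varphi/2}\varphi'$ with $\|h'\|,\|\varphi'\|\le B$.

For a discrete treatment, the first condition is the one imposed on PMMR in [4, 5]. The second is its counterpart for the treatment bridge. Order zero is just a norm bound. We write

$$\nu=\nu_h+\nu_\varphi,\quad \nu_+=\max(\nu_h,\nu_\varphi),\quad \nu_-=\min(\nu_h,\nu_\varphi),\quad \kappa=\max\Big\{2,\frac{4(2+\nu_+)}{3(1+\nu)}\Big\}.$$

**Assumption 2.5 (Continuity in the dose).** For all $a'$, both $\|C_{a'}-C_a\|$ and $\|b_{a'}-b_a\|$ are at most $B\|\phi_A(a')-\phi_A(a)\|$.

This holds when the conditional mean operators $C_{Z,W|A}$ and $C_{YZ|A}$ of [5] have norm at most $B$.

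### 2.3 Kernel evaluation model

**Definition 2.6.** An algorithm with budget $Q$ reads all $(Y_i,A_i)$ for free. It sees the proxies only through at most $Q$ exact values $k_Z(Z_i,Z_j)$ or $k_W(W_i,W_j)$. It may randomize and choose each pair using earlier answers. All other computation is free.

This covers DRKPV, DRPMMR, Nyström methods with any rule for selecting landmarks from the sample, pivoted Cholesky, divide-and-conquer, and kernel stochastic gradient methods.

## 3 Nonparametric kernel method

### 3.1 Saddle-point formulation

Fix $\varepsilon>0$ and let $\mathcal N=\{a':\|\phi_A(a')-\phi_A(a)\|\le\varepsilon\}$. We call an observation from the first half of the sample *local* if $A\in\mathcal N$. Observations from the second half are *global*.

We work in $\mathcal H=\mathcal H_Z\oplus\mathcal H_W$. A local observation gives $z=(\phi_Z(Z),0)$ and $w=(0,\phi_W(W))$. A global one gives $w'=(0,\phi_W(W))$. Put

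$$C=\mathbb E[z\otimes w],\qquad S=C-C^*,\qquad b=\mathbb E[Yz].$$

The solution of $(\lambda+S)x=b$ is the saddle point $x=(f,h)$ of

$$\langle f,b-Ch\rangle+\tfrac\lambda2\|h\|^2-\tfrac\lambda2\|f\|^2.$$

Its second component is the population PMMR solution with penalty $\lambda^2$. We approximate it by stochastic descent-ascent, as in [15], with iterate averaging [16].

### 3.2 Multilevel algorithm for dose-response estimation

Set aside local and global observations as landmarks. For $0\le\ell<L$, let $P_\ell$ project onto the span of the vectors $z,w,w'$ of the first $m2^\ell$ landmarks of each kind. Put $P_{-1}=0$, $P_L=I$ and $\Pi_\ell=P_\ell-P_{\ell-1}$.

Every other observation independently receives a level $\ell\in\{0,\dots,L\}$ with probability $p_\ell\propto2^{-\ell}$. We then form

$$\tilde C=\frac{P_\ell z\otimes P_\ell w-P_{\ell-1}z\otimes P_{\ell-1}w}{p_\ell},\qquad \tilde b=\frac{Y\,\Pi_\ell z}{p_\ell},\qquad \tilde\mu=\frac{\Pi_\ell w'}{p_\ell}. \tag{2}$$

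By telescoping, these are unbiased for $C$, $b$ and $\mu$. This is randomized multilevel Monte Carlo [17, 18] applied to nested Nyström projections.

If $\nu>1$, we first divide both source orders by $\nu$. Assumption (2.4) still holds because $\|C_a\|\le1$, and $\kappa=2$ both before and after. So we take $\nu\le1$.

> **Algorithm 1: Multilevel proxy descent-ascent**
>
> **Parameters.** Let $\Lambda=\log(1/\varepsilon)$ and $\lambda=\varepsilon^{1/(1+\nu)}$. Round $C_1\Lambda\varepsilon^{-2}$ and $C_1\Lambda\varepsilon^{2-\kappa}$ up to powers of four to get $n$ and $m$, where $C_1$ is a large constant depending on $B$. Set $4^L=n/m$ and $\eta=20\Lambda/(\lambda n)$.
>
> 1. Start at $x_0=0$. For $k=1,\dots,4n$, form (2) from a fresh local observation and set
> $$x_k=x_{k-1}-\eta\big[(\lambda+\tilde C_k-\tilde C_k^*)x_{k-1}-\tilde b_k\big].$$
> 2. Let $\bar x=\sum_k\omega_kx_k$, with triangular weights $\omega_k=(n-|k-3n|)_+/n^2$.
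> 3. Let $\hat\mu$ be the average of $\tilde\mu$ over $n$ fresh global observations.
> 4. Return $\hat\theta=\langle\hat\mu,\bar x\rangle$.

## 4 Complexity results

**Theorem 4.1 (Upper bound).** Suppose Assumptions (2.2)–(2.5) hold. There are $C_2,\varepsilon_0>0$, depending only on $B$, with the following property. If $\varepsilon\le\varepsilon_0$ and $t\ge C_2\varepsilon^{-2}\log(1/\varepsilon)/\mathbb P(A\in\mathcal N)$, then with probability at least $0.9$, Algorithm (1) satisfies $|\hat\theta-\theta(a)|\le C_2\varepsilon$ and makes at most

$$C_2\,\varepsilon^{-\kappa}\log^3(1/\varepsilon)$$

kernel evaluations. The evaluated pairs are fixed before any kernel value is seen.

**Theorem 4.2 (Lower bound).** Fix $\nu_h,\nu_\varphi\ge0$. Let $A$ be uniform on $\{-1,1\}$ or on $[-1,1]$, let $a=1$, and let all kernels be $\exp(-\|x-x'\|^2/2)$. There are $B,c,\varepsilon_0>0$, depending only on $(\nu_h,\nu_\varphi)$, with the following property.

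Suppose an algorithm with $t$ samples and budget $Q$ has error at most $\varepsilon\le\varepsilon_0$ with probability at least $2/3$, under every law with Euclidean proxies satisfying Assumptions (2.2)–(2.5). Then

$$\min(t,Q)\ge c\,\varepsilon^{-2}\qquad\text{and}\qquad Q\ge c\,\varepsilon^{-\kappa}/\log^{8/3}(1/\varepsilon).$$

We prove Theorem (4.1) in S.M. (A) and Theorem (4.2) in S.M. (B) and (C). Together they give the following.

**Corollary 4.3.** For a balanced binary treatment and $B$ large enough, the minimax error with $t$ samples and budget $Q$ is $t^{-1/2}+Q^{-1/\kappa}$, up to logarithms. The parametric rate costs $t^{\kappa/2}$ evaluations, up to logarithms. This is near-linear if and only if $\nu_++3\nu_-\ge1$.

| $(\nu_+,\nu_-)$ | $(0,0)$ | $(\frac14,0)$ | $(\frac18,\frac18)$ | $(\frac12,0)$ | $(\frac14,\frac14)$ | $(1,0)$ |
|---|---|---|---|---|---|---|
| Evaluations | $t^{4/3}$ | $t^{6/5}$ | $t^{17/15}$ | $t^{10/9}$ | $t$ | $t$ |

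The pairs $(\frac12,0)$ and $(\frac14,\frac14)$ have the same total order but different costs. The last column shows a computational form of double robustness: one bridge of order one suffices when the other is merely bounded in norm.

**Remark 4.4 (Origin of the exponent).** Let the confounder enter $Z$ through one coordinate of size $\lambda$. Assumption (2.4) allows an effect of $U$ on $Y$ of size $\lambda^{\nu_h}$, and an imbalance in $U$ of size $\lambda^{1+\nu_\varphi}$. The confounding bias is then $\lambda^{1+\nu}$, but reversing its sign changes each kernel value by only $\lambda^{2+\nu_h}$. Lemma (B.2) shows that about $\sqrt Q$ Gaussian noise coordinates hide changes of size about $Q^{-3/4}$ from $Q$ adaptive queries. A second construction exchanges the roles of the proxies.

We now translate to the hypotheses of [5, Section E]. There, $\beta_{h,2}$, $\beta_{\varphi,2}$ and $\gamma$ in $(1,3]$ are the source exponents of KPV, KAP and PMMR.

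**Proposition 4.5.** Let the treatment take finitely many values, with probabilities bounded below, and let $k_A(a,a')=\mathbf 1[a=a']$ and $|Y|\le1$.

1. The hypotheses for DRKPV imply Assumption (2.4) with $\nu_h=(\beta_{h,2}-1)/2$ and $\nu_\varphi=(\beta_{\varphi,2}-1)/2$. Those for DRPMMR imply it with $\nu_h=\gamma-1$ and the same $\nu_\varphi$.
2. Under all hypotheses for DRPMMR, with fixed large enough constants, the parametric rate requires $t^{1+\Omega(1)}$ evaluations in the worst case whenever $\gamma+3\beta_{\varphi,2}<5$.

For example, if $\beta_{h,2},\beta_{\varphi,2}\ge3/2$, then $\tilde O(t)$ evaluations give error $\tilde O(t^{-1/2})$. The guarantee in [5] uses order $t^2$ evaluations and is never faster than $t^{-1/3}$. The proof is in S.M. (D).

## 5 Discussion and conclusion

Under Assumptions (2.2)–(2.5), quadratic cost is never necessary, and the two source orders determine the optimal exponent. The result has four limits.

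- We count kernel evaluations, not arithmetic, and the algorithm is given the source orders.
- The hard proxy has dimension polynomial in $1/\varepsilon$. The lower bound does not cover fixed dimension, or methods that read the coordinates of the proxies.
- For a continuous treatment, the exponent is sharp at a single dose. We do not determine how much work can be shared across doses.
- The hypotheses of [5] also restrict the first stages. For that smaller class, Proposition (4.5) leaves a gap between the two parameter ranges.

---

# Supplementary Material

Section (A) analyzes the algorithm. Section (B) proves the masking lemma, and Section (C) applies it to PCL. Section (D) proves Proposition (4.5).

## A Proof of the upper bound

In this section, $\lesssim$ hides constants that depend only on $B$. In A.1–A.3 they do not depend on the choice of $C_1$. Superscripts $Z,W$ denote the components of a vector or the diagonal blocks of an operator. Recall that $\nu\le1$ and $\varepsilon=\lambda^{1+\nu}$.

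### A.1 Regularized solutions

Since $S$ is skew-adjoint, $R=(\lambda+S)^{-1}$ has norm at most $1/\lambda$. Put $x_\lambda=Rb$ and $y_\lambda=R^*\mu$.

**Lemma A.1.** We have $\|x_\lambda\|,\|y_\lambda\|\lesssim1$ and

$$\|x_\lambda^Z\|\lesssim\lambda^{\nu_h},\qquad \|y_\lambda^W\|+\lambda\|R^*y_\lambda\|\lesssim\lambda^{\nu_\varphi},\qquad |\langle\mu,x_\lambda\rangle-\theta(a)|\lesssim\varepsilon.$$

*Proof.* Define $S_\circ,R_\circ,x_\circ,y_\circ$ in the same way from $(C_a,b_a)$. The operator $S_\circ$ is normal, and $|S_\circ|=(C_aC_a^*)^{1/2}\oplus(C_a^*C_a)^{1/2}$. For $s\in[0,1]$,

$$\big\|\lambda R_\circ|S_\circ|^s\big\|\le\sup_{\sigma\ge0}\frac{\lambda\sigma^s}{\sqrt{\lambda^2+\sigma^2}}\le\lambda^s,$$

and the same holds for $R_\circ^*$. Since $b_a=S_\circ h$ and $\mu=S_\circ^*\varphi$,

$$x_\circ=h-\lambda R_\circ h,\qquad y_\circ=\varphi-\lambda R_\circ^*\varphi.$$

As $h^Z=0$ and $\varphi^W=0$, the norm bounds follow for $x_\circ$ and $y_\circ$. Using $\varphi\perp h$,

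$$|\langle\mu,x_\circ\rangle-\theta(a)|=\lambda|\langle y_\circ,h\rangle|=\lambda^2|\langle\varphi,R_\circ h\rangle|\le B^2\lambda^{1+\nu}.$$

By Assumption (2.5), $\Delta=S-S_\circ$ and $e=b-b_a-\Delta x_\circ$ have norm $\lesssim\varepsilon$. We have

$$x_\lambda-x_\circ=Re,\qquad y_\lambda-y_\circ=-R^*\Delta^*y_\circ,\qquad \lambda(R-R_\circ)=-\lambda R\Delta R_\circ.$$

All three have norm $\lesssim\varepsilon/\lambda=\lambda^\nu$, so the norm bounds transfer. Finally, $|\langle\mu,x_\lambda-x_\circ\rangle|=|\langle y_\lambda,e\rangle|\lesssim\varepsilon$. ∎

### A.2 Landmarks and parameters

We use the following consequence of [12, Lemma 6]. Let $P$ project onto the span of $M$ i.i.d. copies of a vector $f$ with $\|f\|\le1$. With probability at least $1-\delta$,

$$\|(I-P)\,\mathbb E[f\otimes f]\,(I-P)\|\lesssim\log(2M/\delta)/M.$$

Let $\Sigma=\mathbb E[z\otimes z+w\otimes w+w'\otimes w']$, which has trace at most $3$, and let

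$$\Gamma=\sum_{\ell=1}^Lp_\ell^{-1}\Pi_\ell\Sigma\Pi_\ell.$$

This operator is block diagonal both across levels and across $\mathcal H_Z\oplus\mathcal H_W$. Apply the cited bound to each feature and level, and use $p_\ell\ge2^{-\ell-1}$. For small $\varepsilon$, with probability at least $0.99$,

$$\|\Gamma\|\le g:=C_3\Lambda/m,\qquad \operatorname{tr}\Gamma\le\tau:=6\cdot2^L, \tag{3}$$

where $C_3$ is absolute. We condition on such landmarks and take $C_1\ge C_3$, so that $g\le1$.

Put $q=nm$ and $\rho=\eta/\lambda$. Then $q\ge\varepsilon^{-2}$ and $q^{3/2}\ge C_1^3\Lambda^3\lambda^{-4-2\nu_+}$. Substituting the parameters gives

$$\rho\le\frac{20\lambda^{2\nu}}{C_1},\qquad \rho^2g\tau\asymp\frac{\Lambda^3}{\lambda^4q^{3/2}},\qquad \frac{\rho g\tau}n\asymp\frac{\Lambda^2}{\lambda^2q^{3/2}},\qquad \frac{\rho g^2}{\lambda n}\asymp\frac{\Lambda^3}{\lambda^3q^2}\le\frac{\lambda^{1+2\nu_+}}{\sqrt q}.$$

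Hence

$$\rho+\rho^2g\tau\lesssim\lambda^{2\nu_+}/C_1,\qquad 1+\rho g\tau\lambda^{2\nu_-}+\rho g^2/\lambda\lesssim n\varepsilon^2. \tag{4}$$

### A.3 Second moments of the iterates

Let $J=I-\eta(\lambda+S)$. For large $C_1$ we have $\eta\le\lambda/2$, so $\|J\|^2\le(1-\eta\lambda)^2+\eta^2\le1-\eta\lambda$. In particular, $\|J^n\|\le\varepsilon^{10}$.

The iteration is $x_k=Jx_{k-1}+\eta b+\eta\xi_k$, where the $\xi_k$ are martingale differences. Write $\Xi_k=\mathbb E[\xi_k\otimes\xi_k]$, $M_k=\mathbb E[x_k\otimes x_k]$ and $V_k=\operatorname{Cov}(x_k)$. Then

$$\mathbb Ex_k=(I-J^k)x_\lambda,\qquad V_k=\eta^2\sum_{j\le k}J^{k-j}\,\Xi_j\,J^{*(k-j)},\qquad \eta^2\sum_{i\ge0}\|J\|^{2i}\le\rho. \tag{5}$$

The iterates can have large norm, so $\operatorname{tr}V_k$ is of no use. We instead split the noise into a part with small operator norm and a part with controlled trace.

**Lemma A.2.** Let $M=M_{k-1}$. Then $\Xi_k\preceq F^Z+F^W+T^Z+T^W$ for positive operators, supported on the indicated blocks, such that

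$$\|F^Z\|\lesssim g(1+\|M\|),\qquad \operatorname{tr}T^Z\lesssim1+\|M\|+\operatorname{tr}(\Gamma^WM),$$

$$\|F^W\|\lesssim g\|M^Z\|,\qquad \operatorname{tr}T^W\lesssim1+\|M\|+\operatorname{tr}(\Gamma^ZM).$$

*Proof.* Let $x=x_{k-1}$. The vector $\xi_k$ is the conditionally centered version of $\tilde b-\tilde Cx+\tilde C^*x$, which equals $p_\ell^{-1}$ times

$$(Y-\langle P_\ell w,x\rangle)\,\Pi_\ell z+\langle P_\ell z,x\rangle\,\Pi_\ell w-\langle\Pi_\ell w,x\rangle\,P_{\ell-1}z+\langle\Pi_\ell z,x\rangle\,P_{\ell-1}w.$$

So $\Xi_k$ is at most four times the sum of the second-moment operators of these four terms.

Since $x$ is independent of $(\ell,Y,z,w)$, the first two operators are at most $2(1+\|M\|)(\Gamma+2P_0\Sigma P_0)^Z$ and $\|M^Z\|(\Gamma+2P_0\Sigma P_0)^W$. The last two terms vanish at $\ell=0$, and their operators have traces at most $\operatorname{tr}(\Gamma^WM)$ and $\operatorname{tr}(\Gamma^ZM)$. Put the multiples of $\Gamma$ into $F$ and everything else into $T$. ∎

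**Lemma A.3.** Let $N=1+\rho g\tau$. If $C_1$ is large enough, then at every step

$$\|V_k\|\lesssim\lambda^{2\nu_+},\qquad \|F^Z\|\lesssim g,\qquad \operatorname{tr}(T^Z+T^W)+\|\Xi_k\|\lesssim N.$$

*Proof.* We have $\|\mathbb Ex_j\|\lesssim1$ and $g\le1$. By Lemma (A.2), there is $K=K(B)\ge1$ such that, whenever $\|V_{j-1}\|\le1$, step $j$ satisfies

$$\|F^Z+F^W\|\le Kg,\qquad \operatorname{tr}(T^Z+T^W)\le K(1+\operatorname{tr}\Gamma V_{j-1}).$$

Let $N'=1+2K\rho g\tau$. By (4), we can choose $C_1$ so that $4K\rho N'\le1$.

Suppose $\|V_j\|\le1$ and $\operatorname{tr}\Gamma V_j\le N'$ for all $j<k$, as is true for $k=1$. Then (3) and (5) give

$$\|V_k\|\le\rho(Kg+2KN')\le3K\rho N'\le1,\qquad \operatorname{tr}\Gamma V_k\le\rho(Kg\tau+2KgN')\le N'.$$

The induction closes, and $\rho N'\lesssim\lambda^{2\nu_+}$ by (4). ∎

The next lemma shows that the outcome-bridge block is much less noisy than this general bound suggests.

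**Lemma A.4.** For $k\ge2n$, we have $\operatorname{tr}(\Gamma^WM_k)\lesssim n\varepsilon^2$ and $\|\Xi_{k+1}^Z\|\lesssim n\varepsilon^2$.

*Proof.* For $j>n$, Lemmas (A.1) and (A.3) and Equation (5) give $\|M_{j-1}^Z\|\lesssim\lambda^{2\nu_h}$. Hence $\|F^W\|\lesssim g\lambda^{2\nu_h}$ at step $j$.

Let $D_i=J^i-(1-\eta\lambda)^iI$ and $r=\sqrt{1-\eta\lambda}$. Then $\|D_i\|\le2r^i$. The nuclear norm of $S$ is at most $2$, so by telescoping that of $D_i$ is at most $2i\eta r^{i-1}$. Therefore

$$\eta^2\sum_i\|D_i\|_{\rm HS}^2\le4\eta^3\sum_i i\,r^{2i-1}\lesssim\rho/\lambda.$$

Since $\Gamma^W$ and $F^Z$ live on different blocks, we may replace $J^i$ by $D_i$ in $\operatorname{tr}(\Gamma^WJ^iF^ZJ^{*i})$. For $j>n$ this gives

$$\operatorname{tr}(\Gamma^WJ^i\Xi_jJ^{*i})\lesssim g^2\|D_i\|_{\rm HS}^2+\|J\|^{2i}\big(g\tau\lambda^{2\nu_h}+N\big).$$

The steps $j\le n$ together contribute at most $\tau\|J^{k-n}\|^2\|V_n\|\lesssim1$ to $\operatorname{tr}(\Gamma^WV_k)$. Summing in (5) and using (4),

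$$\operatorname{tr}(\Gamma^WM_k)\lesssim1+\rho g^2/\lambda+\rho g\tau\lambda^{2\nu_h}+\rho N\lesssim n\varepsilon^2.$$

The bound on $\Xi_{k+1}^Z$ follows from Lemma (A.2). ∎

### A.4 Proof of Theorem (4.1)

Decompose the error as

$$\hat\theta-\theta(a)=\big(\langle\mu,\mathbb E\bar x\rangle-\theta(a)\big)+\langle\hat\mu-\mu,\bar x\rangle+\langle\mu,\bar x-\mathbb E\bar x\rangle.$$

*First term.* It is $\lesssim\varepsilon$ in absolute value, by Lemma (A.1) and (5).

*Second term.* The vector $\hat\mu$ is independent of $\bar x$ and has covariance at most $(\Gamma^W+2P_0\Sigma P_0)/n$. The weights $\omega_k$ sum to one and vanish for $k\le2n$. By Jensen's inequality and Lemma (A.4), the mean square is $\lesssim\varepsilon^2$.

*Third term.* It equals $\sum_j\langle y_j,\xi_j\rangle$, where $y_j=\eta\sum_{k\ge j}\omega_kJ^{*(k-j)}\mu$. Since $\eta\mu=(I-J^*)y_\lambda$, summation by parts gives

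$$y_j=\omega_jy_\lambda+\sum_{k>j}(\omega_k-\omega_{k-1})J^{*(k-j)}y_\lambda.$$

The differences of the weights equal $n^{-2}$ on one interval, $-n^{-2}$ on another, and zero elsewhere. Writing $y_\lambda=\eta^{-1}(I-J^*)R^*y_\lambda$, the sum telescopes on each interval. Its norm is at most $4\|R^*y_\lambda\|/(\eta n^2)\le\lambda\|R^*y_\lambda\|/n$.

By Lemma (A.1), $\|y_j-\omega_jy_\lambda^Z\|\lesssim\lambda^{\nu_\varphi}/n$. Lemmas (A.3) and (A.4) and Equation (4) then bound the variance by

$$\sum_j\langle y_j,\Xi_jy_j\rangle\lesssim\frac{n\varepsilon^2+N\lambda^{2\nu_\varphi}}n\lesssim\varepsilon^2.$$

Markov's inequality gives the error bound with conditional probability $0.99$.

*Cost.* There are $O(m2^L)=O(\sqrt q)$ landmarks. The expected number of level-$L$ observations is $O(n2^{-L})=O(\sqrt q)$. Every vector in the algorithm lies in the span of the features of these points. With probability $0.99$, their full Gram matrices cost $O(q)$ evaluations.

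An observation of level $\ell<L$ needs $O(m2^\ell)$ evaluations to compute its projections. The expected total is $O(qL)=O(\varepsilon^{-\kappa}\Lambda^3)$, and Markov's inequality applies again. The evaluated pairs depend only on the treatments and the levels. Finally, the condition on $t$ supplies the required $O(n)$ local observations with probability $0.99$. A union bound completes the proof. ∎

## B Hiding a perturbation in a Gram matrix

Let $k$ be large, $n=k^2$ and $D=\lceil C_0k\log^4k\rceil$, with $C_0$ a large absolute constant. Other constants in this section are absolute.

A family of vectors is *regular* if any $k$ or fewer of them, stacked as rows, have all singular values in $[1/2,2]$. For $D'\in[D/2,D]$, a family of $n$ independent $N(0,I_{D'}/D')$ vectors is regular with probability $1-e^{-cD}$. This follows from the Gaussian singular value bound and a union bound. A regular family satisfies, for every vector $y$ and index set $I$,

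$$\textstyle\sum_{i\in I}\langle y,v_i\rangle^2\le4(1+|I|/k)\|y\|^2. \tag{6}$$

A subset of $[n]^2$ is *sparse* if it has at most $k^2$ elements, with at most $k$ in any row or column.

### B.1 A restricted isometry

We use two published results.

**Chaos bound [19, Theorem 3.1 and (2.1)].** Let $\mathcal M$ be a set of matrices with Frobenius radius $d_F$ and operator-norm radius $d$. Let $\gamma=\int_0^d\sqrt{\log N(e)}\,de$, where $N(e)$ is its operator-norm covering number. For a standard Gaussian vector $\xi$,

$$\mathbb P\Big(\sup_{M\in\mathcal M}\big|\|M\xi\|^2-\|M\|_F^2\big|\ge C(\gamma^2+\gamma d_F+d\,d_F)+x\Big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{d^2(\gamma+d_F)^2},\frac x{d^2}\Big\}\Big).$$

**Matrix Bernstein [21, Theorem 6.1.1].** Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le\beta$. Suppose both $\|\sum\mathbb EX_iX_i^\top\|$ and $\|\sum\mathbb EX_i^\top X_i\|$ are at most $v$. Then $\mathbb E\|\sum X_i\|\le\sqrt{2v\log(d_1+d_2)}+\frac\beta3\log(d_1+d_2)$.

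**Lemma B.1.** Let $u_i,v_i\sim N(0,I_{D'}/D')$, $i\le n$, be independent, with $D'\in[D/2,D]$. With probability $1-e^{-cD}$, every matrix $X$ with sparse support satisfies

$$\tfrac13\|X\|_F\le\Big\|\sum_{i,j}X_{ij}u_iv_j^\top\Big\|_F\le3\|X\|_F.$$

*Proof.* Stack the vectors as rows of $\mathbf u$ and $\mathbf v$, and condition on $\mathbf v$ being regular. Let $\mathcal X=\{X\mathbf v:\|X\|_F=1,\ X\text{ has sparse support}\}$. By regularity, applied row by row, its elements have Frobenius norm in $[1/2,2]$. We cover $\mathcal X$ in operator norm by random sparsification, following Maurey's method as used in [20].

Fix $e\in[1/n,2]$ and put $s=C\log n/e^2$. Let $r_i$ and $c_j$ be the row and column norms of $X$. Keep each nonzero entry independently with probability

$$p_{ij}=\min\{1,\ s(r_i^2+c_j^2+|X_{ij}|+1/k)\},$$

and divide it by $p_{ij}$. The result $\tilde X$ has entries in $[-1,1]$, and at most $4ks$ of them are nonzero in expectation.

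The matrix $(\tilde X-X)\mathbf v$ is a sum of independent centered terms, indexed by the entries with $p_{ij}<1$. Each term has norm at most $2/s$. The row-side variance is at most $4\max_i\sum_jX_{ij}^2/p_{ij}\le4/s$.

The column-side variance is at most $\|\sum_j\alpha_jv_jv_j^\top\|$, where $\alpha_j=\sum_iX_{ij}^2/p_{ij}$. Here $s\alpha_j\le1$ and $\sum_js\alpha_j\le k$. So $s\alpha$ is a convex combination of indicators of sets of size at most $k$, and this variance is also at most $4/s$.

By matrix Bernstein and Markov's inequality, some realization has at most $16ks$ nonzero entries and $\|(\tilde X-X)\mathbf v\|\le e/4$. Rounding its entries to multiples of $n^{-3}$ shows that $\log N(e)\lesssim k\log^2n/e^2$.

For $e<1/n$, counting supports and comparing volumes gives $\log N(e)\lesssim k^2\log(1/e)$. The entropy integral of $\mathcal X$ is therefore $O(\sqrt k\log^2k)$.

For $Y\in\mathcal X$, we have $\|\mathbf u^\top Y\|_F=\|D'^{-1/2}(I_{D'}\otimes Y^\top)\xi\|$, with a Kronecker product and $\xi$ standard Gaussian. These matrices have $d_F\le2$, $d\le2/\sqrt{D'}$ and $\gamma\lesssim C_0^{-1/2}$. For large $C_0$, the chaos bound gives $\big|\|\mathbf u^\top Y\|_F^2-\|Y\|_F^2\big|\le1/8$ uniformly, with probability $1-e^{-cD}$. ∎

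### B.2 The masking lemma

Take independent $u_i,v_i\sim N(0,I_D/D)$ and $s_i\sim N(0,I_D)$ for $i\le n$. Let $G$ be an independent $D\times D$ matrix of standard Gaussians. Define

$$\mathcal G(\Delta)_{ij}=\tfrac13\big(u_i^\top\Delta v_j+u_j^\top\Delta v_i\big),\qquad K_{ij}=D^{-1/2}\langle s_i,s_j\rangle+\mathcal G(G)_{ij}.$$

A *prober* knows $(u_i,v_i)_{i\le n}$. At each step it chooses, deterministically from the past answers, a new unordered pair $\{i,j\}$, with $i=j$ allowed. It also chooses a number $M_{ij}$ from a fixed finite subset of $[-c_0/k,c_0/k]$. It receives $K_{ij}-\sigma M_{ij}$. We require that the symmetric set $E\subset[n]^2$ of queried pairs always has at most $k^2$ elements.

**Lemma B.2.** There is an absolute $c_0>0$ such that the following holds for large $k$, with probability at least $0.99$ over $(u_i,v_i)$. For every prober, the transcripts under $\sigma=1$ and $\sigma=-1$ are within total variation distance $0.1$.

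The proof moves the latent Gaussians in two opposite directions, so that the first-order changes in log-density cancel. This device comes from Mermin–Wagner arguments [22]. The additional difficulty here is that the move depends on the adaptive query set.

*Proof.* **Step 0: the design.** For $H\subset[n]$ with $|H|\le k$, project each $u_i$ orthogonally to $\{u_h\}_{h\in H}$ and each $v_j$ orthogonally to $\{v_h\}_{h\in H}$. Given the vectors indexed by $H$, the other projected vectors are independent Gaussians in dimension $D-|H|$.

By a union bound, with probability $0.99$ both original families are regular and Lemma (B.1) holds on $(H^c)^2$ for every $H$, with constants $1/4$ and $3$. Fix such a design.

Given $E$, let $H$ be the set of indices with more than $k$ partners. Then $|H|\le k$, and $E_0=E\cap(H^c)^2$ is sparse. By duality from the lower isometry bound, there is a linear map $\mathcal I_E$ on symmetric matrices $c$, with values in the span of the projected outer products, such that

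$$\mathcal G(\mathcal I_Ec)=c\text{ on }E_0,\qquad \mathcal G(\mathcal I_Ec)=0\text{ on pairs meeting }H,\qquad \|\mathcal I_Ec\|_F\le6\|c|_{E_0}\|_F. \tag{7}$$

The upper isometry bound for the unprojected vectors gives $\|\mathcal G(\Delta)|_{E_0}\|_F\le2\|\Delta\|_F$.

**Step 1: a shift for fixed $(E,M)$.** Extend $M$ by zero outside $E$, and let $\omega=(s,G)$. We construct $T_\sigma$ such that $K(T_\sigma\omega)=K(\omega)+\sigma M$ on $E$.

*Pairs inside $H$.* Let $\Delta=\frac32\mathbf u_H^+M_{HH}(\mathbf v_H^+)^\top$, where $+$ denotes the pseudoinverse. Then $M'=M-\mathcal G(\Delta)$ vanishes on $H^2$. We have $\|\Delta\|_F\le6c_0$, and $\|\Delta^\top u_h\|,\|\Delta v_h\|\le3c_0/\sqrt k$ for $h\in H$. Using (6) on the rows in $H$ and the upper isometry bound on $E_0$, we get $\|M'|_E\|_F\lesssim c_0$.

*Pairs between $H$ and $H^c$.* For $i\notin H$, let $d_i$ be the shortest vector with $D^{-1/2}\langle s_h,d_i\rangle=M'_{hi}$ for all partners $h\in H$ of $i$. It exists almost surely and depends on $\omega$ only through $s_H$. Put $d_h=0$ for $h\in H$.

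*Pairs in $E_0$.* Define

$$c^{(1)}_{ij}=M'_{ij}-D^{-1/2}\big(\langle d_i,s_j\rangle+\langle s_i,d_j\rangle\big),\qquad c^{(2)}_{ij}=D^{-1/2}\langle d_i,d_j\rangle.$$

Now set

$$T_\sigma\omega=\omega+\sigma\alpha-\beta,\qquad \alpha=(d,\ \Delta+\mathcal I_Ec^{(1)}),\qquad \beta=(0,\ \mathcal I_Ec^{(2)}).$$

By (7), this changes $K$ by exactly $\sigma M$ on all three kinds of pairs. The map fixes $s_H$, translates the other $s_i$ by functions of $s_H$, and translates $G$ by a function of $s$. It is therefore injective and preserves Lebesgue measure.

Suppose $(s_i/\sqrt D)$ is regular. Then $\sum_i\|d_i\|^2\le4\|M'|_E\|_F^2\lesssim c_0^2$. By (6), $\|c^{(1)}|_{E_0}\|_F\lesssim c_0$. Also $\|c^{(2)}\|_F\le\sum_i\|d_i\|^2$. Hence $\|\alpha\|+\|\beta\|\lesssim c_0$.

**Step 2: adaptivity.** Now let $(E,M)$ be the choices of the prober on $\omega$ when $\sigma=0$. Define $T_\sigma\omega$ with this pair.

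By induction on the queries, the run on $T_\sigma\omega$ with sign $\sigma$ has the same transcript as the run on $\omega$ with sign $0$. So $T_\sigma\omega$ determines $(E,M)$, and hence $\omega$. Thus $T_\sigma$ is injective, and it preserves Lebesgue measure on each of finitely many pieces.

Let $\varrho_\sigma=\exp\big((\|\omega\|^2-\|T_\sigma\omega\|^2)/2\big)$. A change of variables gives, for each set $\mathcal B$ of transcripts,

$$\mathbb P_\sigma(\mathcal B)\ge\mathbb E_0[\mathbf 1_{\mathcal B}\,\varrho_\sigma]. \tag{8}$$

In particular, $\mathbb E\varrho_\sigma\le1$. Expanding the squares,

$$\log(\varrho_+\varrho_-)=2\langle G,\mathcal I_Ec^{(2)}\rangle-\|\alpha\|^2-\|\beta\|^2. \tag{9}$$

**Step 3: the remaining linear term.** Let $\Psi$ be the symmetric matrix, supported on $E_0$, with $\langle\Psi,c\rangle=\langle G,\mathcal I_Ec\rangle$ for all symmetric $c$. We claim that $\|\Psi\|\le\sqrt D$ with probability $1-o(1)$.

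Fix nonempty $I,I'\subset[n]$ and $\vartheta\in\mathbb R$, and let $c=\frac\vartheta2(\mathbf 1_I\mathbf 1_{I'}^\top+\mathbf 1_{I'}\mathbf 1_I^\top)$. Let $\Omega$ be the event that $I\cup I'$ avoids $H$.

On $\Omega$, the map $G\mapsto G-\mathcal I_Ec$ lowers $K$ by $c$ on $E$. It is injective, since rerunning the prober with $c$ added to the answers recovers $E$. A change of variables and (7) give

$$\mathbb E\Big[\mathbf 1_\Omega\exp\big(\vartheta\,\mathbf 1_I^\top\Psi\mathbf 1_{I'}-18\vartheta^2k\min(|I|,|I'|)\big)\Big]\le1.$$

By Chernoff's bound, the probability that $\Omega$ holds and

$$|\mathbf 1_I^\top\Psi\mathbf 1_{I'}|>\sqrt{432\,k|I||I'|\log n}$$

is at most $2n^{-3(|I|+|I'|)}$. These probabilities sum to $o(1)$. Since $\Psi$ vanishes on pairs meeting $H$, the reverse inequality then holds for all $I,I'$.

Write a nonnegative vector $x$ with $\|x\|\le1$ as $\int_0^\infty\mathbf 1_{\{x>r\}}\,dr$. If $x^*$ is its decreasing rearrangement, then

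$$\int_0^\infty|\{x>r\}|^{1/2}dr\le\sum_jx_j^*/\sqrt j\le\sqrt{1+\log n}.$$

Splitting unit vectors by sign gives $\|\Psi\|\lesssim\sqrt k\log^{3/2}n$, which proves the claim. On this event,

$$|\langle G,\mathcal I_Ec^{(2)}\rangle|=D^{-1/2}\Big|\sum_{i,j}\Psi_{ij}\langle d_i,d_j\rangle\Big|\le\sum_i\|d_i\|^2.$$

**Step 4: conclusion.** By (9), $\log(\varrho_+\varrho_-)\ge-Cc_0^2$ with probability $1-o(1)$. For small $c_0$ and large $k$, we thus have $\mathbb E\sqrt{\varrho_+\varrho_-}\ge0.999$ and $\mathbb E(\sqrt{\varrho_+}-\sqrt{\varrho_-})^2\le0.002$.

Let $\varrho=\min(\varrho_+,\varrho_-)$. Then $\sqrt{\varrho_+\varrho_-}-\varrho=\sqrt\varrho\,|\sqrt{\varrho_+}-\sqrt{\varrho_-}|$, so Cauchy–Schwarz gives $\mathbb E\varrho\ge0.999-\sqrt{0.002}>0.9$. By (8), $\mathbb P_+(\mathcal B)+\mathbb P_-(\mathcal B^c)\ge0.9$ for every $\mathcal B$. ∎

## C Proof of the lower bound

### C.1 Two causal models

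Let $\lambda\in(0,1]$, $\pi,\delta\in(0,1/4]$ and $\sigma=\pm1$. The variables $U$ and $Y$ and one *visible* proxy take values in $\{-1,1\}$.

The other proxy is *hidden* and equals $X=(\lambda V,\zeta)$. Given $U$, the variable $V$ has density $(1+Uv/2)/2$ on $[-1,1]$ and is independent of the remaining variables. The noise $\zeta$ is independent of everything and satisfies $\mathbb E\|\zeta\|^2\le3$.

Write $r=\mathbb E[U\mid A]$, and let $O$ consist of $Y$, $A$ and the visible proxy. In both models $U$ is marginally uniform.

**Model I ($Z$ hidden).** Let $r=\pi A$ and $\mathbb E[W\mid U,A]=U/2$, and let

$$\mathbb E[Y\mid U,W,A]=\sigma\delta\,\big(U-\mathbb E[U\mid W,A]\big).$$

Then $\mathbb E[Y\mid W,A]=0$. Since $\mathbb E[U\mid W,A]=(r+W/2)/(1+rW/2)$, averaging over $W$ gives $\mathbb E[Y\mid U,A]=c_Y(U-r)$ with $c_Y=3\sigma\delta/(4-r^2)$.

**Model II ($W$ hidden).** Let $r=\sigma\delta A$. Given $(U,A)$, let $Z$ and $Y$ be independent with means $(U-r)/2$ and $c_Y(U-r)$, where $c_Y=\pi$. Given $A$, both have mean zero, and $\mathbb E[YZ\mid A]=\pi(1-r^2)/2$.

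In both models, the law of $O$ does not depend on $\sigma$. Assumption (2.2) holds, since $U$ is binary and each proxy depends on it. Also $\theta(a)=-c_Yr$, so

$$-\sigma\,\theta(1)\ge\tfrac34\pi\delta. \tag{10}$$

Given $O$, the density of $V$ is $(1+e_\sigma v/2)/2$, where $e_\sigma=\mathbb E_\sigma[U\mid O]$. Given $A$, changing $\sigma$ moves the probabilities of $(U,O)$ by $O(\delta)$, and those of $O$ are bounded below. Hence $|e_+-e_-|\lesssim\delta$.

Both densities are at least $1/4$. Their Kullback–Leibler divergence is therefore $O(\delta^2)$, and their quantile coupling satisfies

$$|V^+-V^-|\lesssim\delta. \tag{11}$$

**Lemma C.1.** Let $\nu_h,\nu_\varphi\le1$. Assumptions (2.3)–(2.5) hold at every dose, with an absolute constant $B$, for

- Model I with $\delta=\lambda^{\nu_h}/4$ and $\pi=\lambda^{1+\nu_\varphi}/4$;
- Model II with $\delta=\lambda^{\nu_\varphi}/4$ and $\pi=\lambda^{1+\nu_h}/4$.

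If $\lambda=1$, they hold for all $\pi,\delta\le1/4$ and all source orders, with $B$ depending only on the orders.

*Proof.* For each proxy $F$ we can write

$$\mathbb E[\phi_F(F)\mid U,A=a]=m_F+(U-r_F)d_F,$$

where $r_F=r$ for $Z$ in Model II and $r_F=0$ otherwise. Reflection of the first coordinate preserves the kernel and exchanges $m_F\pm d_F$. Hence $m_F\perp d_F$.

For the visible proxy, $\|m_F\|\asymp\|d_F\|\asymp1$. For the hidden proxy, $\|m_F\|\le1$ and $\|d_F\|\le\lambda$, because the Gaussian feature map is 1-Lipschitz. The functions $e^{-\|x\|^2/2}$ and $x_1e^{-\|x\|^2/2}$ have RKHS norm one, and $\mathbb Ee^{-\|\zeta\|^2/2}\ge e^{-3/2}$. Testing against them gives $\|m_F\|\gtrsim1$ and $\|d_F\|\gtrsim\lambda$.

The functions $e_F=m_F/\|m_F\|^2$ and $f_F=d_F/\|d_F\|^2+(r_F-r)e_F$ have conditional means $1$ and $U-r$ given $(U,A=a)$. Set

$$h_0=c_Yf_W,\qquad \varphi_0=e_Z-\frac r{1-r^2}f_Z.$$

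Their conditional means are $\mathbb E[Y\mid U,A=a]$ and $1/(1+rU)=p(U)/p(U\mid a)$. With the conditional independences, this proves Assumption (2.3).

Let $\bar m_F=m_F+(r-r_F)d_F$. Then

$$C_a=\bar m_Z\otimes\bar m_W+(1-r^2)\,d_Z\otimes d_W,\qquad b_a=c_Y(1-r^2)\,d_Z.$$

Both are Lipschitz in $a$, and $\|\phi_A(a')-\phi_A(a)\|\gtrsim|a'-a|$. This gives Assumption (2.5).

As a map between the planes $\operatorname{span}(m_F,d_F)$, the operator $C_a$ has norm at most one and determinant of order $\lambda$. Its smaller singular value is therefore $\gtrsim\lambda$. Both bridges lie in these planes, which settles the case $\lambda=1$.

For the other cases, note that $C_ae_W=\bar m_Z$. The stated parameters give

$$\|h_0\|\lesssim\frac{|c_Y|}{\|d_W\|}\lesssim\lambda^{\nu_h},\qquad \Big\|\varphi_0-\frac{C_ae_W}{\|m_Z\|^2}\Big\|\lesssim\frac{|r|}{\|d_Z\|}\lesssim\lambda^{\nu_\varphi}.$$

Since $\nu_\varphi\le1$, we also have $\|(C_aC_a^*)^{-\nu_\varphi/2}C_ae_W\|\le\|e_W\|\lesssim1$. Together with the singular value bound, this proves Assumption (2.4). ∎

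### C.2 Proof of Theorem (4.2)

We reveal every $O_i$ to the algorithm. If $\frac34\pi\delta>\varepsilon$, then by (10) the sign of its output identifies $\sigma$ with probability at least $2/3$.

**The bound $\varepsilon^{-2}$.** Use Model I with $\lambda=1$, $\zeta=0$, $\pi=1/4$ and $\delta=8\varepsilon$. Reveal $V_i$ when observation $i$ is first queried. At most $\min(t,2Q)$ values are revealed. By the chain rule, the divergence between the two transcripts is $O(\varepsilon^2\min(t,Q))$. Pinsker's inequality gives $\min(t,Q)\gtrsim\varepsilon^{-2}$.

**The bound $\varepsilon^{-\kappa}$.** We may assume $\kappa>2$, which forces $\nu_h,\nu_\varphi<1$. We may also assume $Q\le\varepsilon^{-3}$. Take either model in Lemma (C.1) with $\lambda^{1+\nu}=32\varepsilon$, so that $\pi\delta=2\varepsilon$.

Let $k=\lceil2\sqrt Q\rceil$, which is large by the first bound, and take $D$ and $G$ as in Section (B). With probability at least $1-e^{-D/2}$, we have $\|G\|\le3\sqrt D$. For such $G$, define

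$$\Omega_G=\begin{pmatrix}I&G/(3\sqrt D)\\ G^\top/(3\sqrt D)&I\end{pmatrix}\succeq0,\qquad \zeta_i=\Big(\frac{s_i}{\sqrt D},\ \Omega_G^{1/2}\binom{u_i}{v_i}\Big).$$

Given $G$, the $\zeta_i$ are i.i.d. Gaussian vectors with $\mathbb E\|\zeta_i\|^2=3$. So every such $G$ gives two laws in the class. The hidden proxies satisfy

$$\langle X_i,X_j\rangle=\lambda^2V_iV_j+\langle u_i,u_j\rangle+\langle v_i,v_j\rangle+D^{-1/2}K_{ij}. \tag{12}$$

The noise vectors are independent of the other data, so we may assign them to observations in order of first use. At most $2Q\le k^2$ are needed, whatever $t$ is.

Condition on the algorithm's random seed, on the $O_i$, on the coupled pairs $(V_i^+,V_i^-)$, and on $(u_i,v_i)$. Their joint law does not depend on $\sigma$. Up to a known affine map, (12) equals $K_{ij}-\sigma M_{ij}$, where

$$M_{ij}=\tfrac12\sqrt D\,\lambda^2\big(V_i^-V_j^--V_i^+V_j^+\big).$$

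These numbers come from a finite set, and $|M_{ij}|\le C\sqrt D\lambda^2\delta$ by (11).

A Gaussian kernel value is determined by the inner products at $(i,j)$, $(i,i)$ and $(j,j)$. The algorithm is therefore simulated by a prober with $|E|\le4Q\le k^2$. On answers that no valid law produces, we let it continue arbitrarily within its budget.

Suppose $C\sqrt D\lambda^2\delta\le c_0/k$. By Lemma (B.2), the success probabilities under the two signs, averaged over $G$, sum to at most $1.11$. By hypothesis they sum to at least $\frac43(1-e^{-D/2})$, a contradiction. Hence $k^{3/2}\log^2k\gtrsim1/(\lambda^2\delta)$, that is,

$$Q\gtrsim(\lambda^2\delta)^{-4/3}/\log^{8/3}(1/\varepsilon). \tag{13}$$

In Model I, $(\lambda^2\delta)^{-4/3}\asymp\varepsilon^{-4(2+\nu_h)/(3(1+\nu))}$. In Model II, $\nu_\varphi$ replaces $\nu_h$ in the numerator. The larger of the two exponents is $\kappa$. ∎

## D Proof of Proposition (4.5)

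We use the Löwner–Heinz inequality together with Douglas's range lemma. If $0\preceq P\preceq cP'$ and $s\in[0,1]$, then every vector $P^{s/2}f$ equals $P'^{s/2}f'$ for some $f'$ with $\|f'\|\le c^{s/2}\|f\|$.

With the indicator kernel, the operators of [5] are block diagonal in $a$. Up to the factor $p(a)$, the blocks of their cross-covariance operator $T$ and second-stage operator $\Sigma_{\varphi,2}$ are $C_a$ and

$$\Sigma_a=\mathbb E\big[K_a\phi_W(W)\otimes K_a\phi_W(W)\mid A=a\big].$$

Here $K_a$ is the bounded first-stage operator, so that $\mathbb E[\phi_Z(Z)\mid W,A=a]=K_a\phi_W(W)$.

*Part 1.* The PMMR source condition is Assumption (2.4) for $h$, with $\nu_h=\gamma-1$. For KAP, we have $\Sigma_a=C_aK_a^*=K_aC_a^*$, so $\Sigma_a^2\preceq\|K_a\|^2C_aC_a^*$. Apply the fact above with $s=(\beta_{\varphi,2}-1)/2$. Exchanging $Z$ and $W$ gives the claim for KPV.

*Part 2.* Use Model I with a binary treatment, $\nu_h=\gamma-1$ and $\nu_\varphi=\beta_{\varphi,2}-1$. We check the hypotheses for DRPMMR.

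- The pair $(W,A)$ takes four values, with probabilities bounded below. So the covariance operators of $(W,A)$ and of $A$ have bounded inverses. The operators $C_{Z|W,A}$, $C_{YZ|A}$ and $C_{Z,W|A}$ therefore exist and satisfy their source conditions with fixed constants.
- The operators in the eigenvalue decay conditions have rank at most four and norm at most one.
- The PMMR source condition holds by Lemma (C.1).
- By Jensen's inequality, $C_aC_a^*\preceq\Sigma_a$. The KAP source condition follows from Lemma (C.1) and the fact above, with $s=\nu_\varphi$.

By (13), accuracy $\varepsilon$ requires $\varepsilon^{-4(1+\gamma)/(3(\gamma+\beta_{\varphi,2}-1))}$ evaluations, up to logarithms. This exponent exceeds $2$ exactly when $\gamma+3\beta_{\varphi,2}<5$. ∎
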